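# Convergence of Instance-Saving Algorithms on Polygons: Short Proofs by Area

Claude

*Autonomous unpublished manuscript*

Problem Area: Concept Learning
General Approach: Instance-Based Algorithms
Evaluation Criteria: Theoretical

## Abstract

Our aim is a short, self-contained account of why instance-saving algorithms converge. Kibler and Aha (1988) stated that two nearest-neighbor learners approximately learn every polygon in the unit square. The first, called proximity, saves every training instance. The second, called growth, saves only those it misclassifies. We prove both statements, for independent, uniformly distributed, correctly labeled instances, from one principle: a single error far from the boundary forces a bad region of definite area, while the expected bad area is small. No covering lemma, grid, or case analysis is needed. The original argument for the growth algorithm uses repeated passes through the data and contains a false step. We give a polynomial sample bound for repeated passes. We also prove, without a rate, the authors' conjecture that one pass suffices.

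## 1 Introduction

This paper concerns learning a concept from examples by saving some of them and classifying each new point by its nearest saved neighbor. Kibler and Aha (1988) proposed a strong criterion of success for such learners: with high probability, *every* point far from the concept's boundary must be classified correctly.

Their analysis rests on a cited lemma saying that a large sample is an $\epsilon$-net, meaning that it comes within $\epsilon$ of every point. Three cases then settle the proximity algorithm. Aha, Kibler, and Albert (1991) later analyzed that algorithm with a covering lemma proved on a grid.

The growth algorithm, which with repeated passes is Hart's (1968) condensed nearest neighbor rule, is harder because its saved instances need not form a net. Kibler and Aha argue that a subset which classifies the whole net correctly must meet their criterion. This is false, however fine the net. Later research bounds the number of saved instances (Christiansen, 2013) and observes that correctness on the training set does not extend to arbitrary points (Flores-Velazco & Mount, 2020). We know of no earlier valid proof that the growth algorithm meets the criterion.

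We replace nets by areas. For the proximity algorithm this takes one paragraph, although the device is standard and the gain over the grid argument is modest. For the growth algorithm it takes a packing count, one triangle, and Markov's inequality. That proof is longer than the invalid paragraph it replaces, but it relies on no outside lemma.

Section 2 describes the algorithms, and Section 3 proves that they converge. Section 4, which the proofs do not use, shows why neither the original growth argument nor the sample size quoted in the original proofs can be retained.

## 2 A Family of Instance-Saving Algorithms

The instance space is the unit square $Q$. The concept $C\subseteq Q$ is a *polygon*, by which we mean that its boundary consists of finitely many segments, of total length $L$. A point's *label* says whether it lies in $C$. The training instances $x_1,x_2,\ldots$ are independent, uniform in $Q$, and correctly labeled.

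A *concept set* $S$ of saved instances gives each point the label of its nearest member, with ties broken by a fixed rule. The empty set misclassifies everything. Figure 1 shows the common form of the algorithms, and Table 1 distinguishes them. Repeated passes terminate because a saved instance is never misclassified again.

```
1   Start with S empty
2   FOR i = 1, ..., N:
    2.1  IF S misclassifies x_i THEN add x_i to S
    2.2  ELSE add x_i to S anyway
3   REPEAT line 2 until a whole pass adds nothing
```

Figure 1: Building a concept set $S$ from $N$ instances.

| Algorithm | Lines omitted | Result |
|---|---|---|
| Proximity | 3 | Theorem 1 |
| Growth, repeated passes | 2.2 | Theorem 2 |
| Growth, one pass | 2.2 and 3 | Theorem 3 |

Table 1: The three algorithms.

## 3 Convergence by Area

Several of our tools are borrowed. Computing the expected area of a random set point by point goes back to Robbins (1944). Packing bounds for nearest neighbors, such as Lemma 1, appear in Kulkarni and Posner (1995) and Dasgupta and So (2024). The leave-one-out step in Theorem 2 is due to Vapnik and Chervonenkis (1974), and Hanneke and Kontorovich (2021) use the same stability for the cycling perceptron. Gottlieb, Kontorovich, and Nisnevitch (2014) use the least distance between opposite labels to condense a sample. Summing conditional error probabilities, as in Theorem 3, is the usual passage from on-line to batch learning (Littlestone, 1989). Our contribution is the step from a small *area* of errors to *no* error far from the boundary.

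We first fix the terminology. The *$\epsilon$-core* of $C$ consists of the points whose $\epsilon$-ball lies in $C$, and the *$\epsilon$-neighborhood* consists of the points within $\epsilon$ of $C$. An algorithm yields an *$\epsilon$-approximation* if the points it classifies as positive include the core and lie in the neighborhood.

Call $p\in Q$ *$\epsilon$-deep* if all points of $Q$ at distance less than $\epsilon$ from $p$ share its label. Say that $S$ *fails through* $s\in S$ if $s$ is a nearest member of $S$ to some $\epsilon$-deep point of the other label. Points in the core or outside the neighborhood are $\epsilon$-deep, so a nonempty concept set that does not fail yields an $\epsilon$-approximation. We may assume $0<\epsilon\le1$ and $0<\delta<1$. Throughout, $r=\epsilon/2$.

**Theorem 1.** *Let $C$ be a polygon in the unit square, and put $a=\pi\epsilon^2/16$. Given $N\ge \frac1a\ln\frac1{a\delta}$ independent uniform instances, the* proximity *algorithm yields an $\epsilon$-approximation of $C$ with probability at least $1-\delta$.*

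**Proof:** A disc of radius $r$ centered in $Q$ meets $Q$ in area at least $a$. Hence the area $U$ of the points of $Q$ at distance at least $r$ from every instance satisfies $\mathbb E\,U\le(1-a)^N$. If the algorithm fails, some point $p$ is at distance at least $\epsilon$ from every instance. Every point of $Q$ within $r$ of $p$ then counts toward $U$, so $U\ge a$. By Markov's inequality this has probability at most $e^{-aN}/a\le\delta$. ∎

The conclusion has the following consequences, here and in the later theorems.

- Every false positive and false negative lies within $\epsilon$ of the boundary.
- If $C$ has $m$ edges, the errors have area at most $2\epsilon L+m\pi\epsilon^2$. Applying the theorem with a smaller radius brings this below the figure $2\epsilon L$ given by Kibler and Aha.

We turn to the growth algorithm. The role of $U$ is now played by $A(S)$, the area of the $r$-deep points that $S$ misclassifies. One lemma will bound it from above and another from below.

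**Lemma 1.** *In any number of passes, the growth algorithm saves at most $3/r^2$ instances that are $r$-deep.*

**Proof:** A misclassified $r$-deep instance is at distance at least $r$ from everything saved before it. The open discs of radius $r/2$ about such instances are therefore disjoint, and they lie in a square of side $3/2$. Their number is at most $9/(\pi r^2)$. ∎

For $s\in S$, define the *territory* of $s$ to be

$$W=\{z\in Q:\ |z-s|\le|z-y|\text{ for every }y\in S\text{ whose label differs from that of }s\}.$$

It is compact and convex. Apart from finitely many lines of ties, $S$ gives all of it the label of $s$.

**Lemma 2.** *If $S$ fails through $s$, and the territory of $s$ contains a disc of diameter $b$, then $A(S)\ge r^2b/6$.*

**Proof:** The territory $W$ contains $s$ and an $\epsilon$-deep point $p$ of the other label. Let $q$ be a point of $W$ farthest from $p$, and put $D=|p-q|$, so that $r<D\le\sqrt2$. Some point of the disc is at least $b/2$ from the line $pq$. With $p$ and $q$ it spans a triangle in $W$ of area at least $Db/4$.

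Shrink this triangle toward $p$ by the factor $r/D$. The result lies in $W$ and has area at least $r^2b/(4D)\ge r^2b/6$. Its points are within $r$ of $p$, so they are $r$-deep and have the label of $p$. Almost all of them are therefore misclassified. ∎

**Theorem 2.** *Let $C$ be a polygon in the unit square with boundary length $L$. Given $N\ge\big((43L+288\epsilon^{-4})/\delta\big)^4$ independent uniform instances, the* growth *algorithm with repeated passes yields an $\epsilon$-approximation of $C$ with probability at least $1-\delta$.*

**Proof:** Let $S$ be the output on $N$ instances. To bound $\mathbb E\,A(S)$, consider a run on $N+1$ instances. If $x_j$ is never saved, then the output classifies $x_j$ correctly, and deleting $x_j$ from the sequence leaves that output unchanged. So by Lemma 1, at most $3/r^2$ indices $j$ have the property that $x_j$ is $r$-deep and is misclassified by the output on the other $N$ instances. Each index has this property with probability $\mathbb E\,A(S)$. Thus

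$$\mathbb E\,A(S)\le \frac{3}{r^2N}.$$

Put $b=N^{-3/4}\le\frac12$. If $x$ and $x+v$ have different labels, then $x$ lies in a parallelogram swept out by moving an edge of $C$ along $-v$. These parallelograms have total area at most $|v|L$. Integrating over $|v|\le3b$, the probability that some two instances with different labels are within $3b$ of each other is at most

$$\tbinom N2\cdot\pi(3b)^2\cdot3bL\le43LN^{-1/4}.$$

If there is no such pair, the territory of each saved $s$ contains all points of $Q$ within $3b/2$ of $s$. It therefore contains a square of side $b$ with a corner at $s$, and hence a disc of diameter $b$. Failure then forces $A(S)\ge r^2b/6$ by Lemma 2. Markov's inequality gives

$$\Pr(S\text{ fails})\le43LN^{-1/4}+\frac{18}{r^4Nb}=(43L+288\epsilon^{-4})N^{-1/4}\le\delta.\qquad∎$$

This establishes both theorems of Kibler and Aha in the setting of their proofs. They also conjectured that the instances need not be re-examined. The same two lemmas confirm this, once we find a better disc in each territory.

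**Theorem 3.** *Let $C$ be a polygon in the unit square. There is an $N_0=N_0(C,\epsilon,\delta)$ such that, for each $N\ge N_0$, one pass of the* growth *algorithm through $N$ independent uniform instances yields an $\epsilon$-approximation of $C$ with probability at least $1-\delta$.*

**Proof:** Consider the distinct lines that contain edges of $C$ or $Q$. For $s\in Q$ on none of them, let $h\le\rho$ be its distances to the two nearest lines, and put $w(s)=\sqrt{h\rho}$. Then

$$K=\int_Q \frac{ds}{w(s)}<\infty.$$

Indeed, $1/w$ is at most the sum, over pairs of lines, of $(dd')^{-1/2}$, where $d,d'$ are the distances to the two lines. For crossing lines the signed distances are affine coordinates, and for parallel lines one distance is at least half the gap. In both cases the term is integrable, because $|t|^{-1/2}$ is locally integrable.

*The territory of $s$, in any concept set, contains a disc of diameter $w(s)$.* To see this, move from $s$ directly away from its nearest line by $t=(\rho-h)/2$, reaching a point $c$. The open disc about $c$ of radius $R=(\rho+h)/2$ contains $s$ and meets none of the lines. So it lies in $Q$ and has the label of $s$ throughout. If $z$ is within $w(s)/2$ of the midpoint of $s$ and $c$, the parallelogram law gives

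$$|z-s|+|z-c|\le\sqrt{2|z-s|^2+2|z-c|^2}\le\sqrt{h\rho+t^2}=R.$$

Hence $z\in Q$, and every $y$ of the other label satisfies $|z-y|\ge R-|z-c|\ge|z-s|$, as required.

Now let $S_n$ be the concept set after $n$ instances. Given these instances, $A(S_n)$ is the probability that $x_{n+1}$ is $r$-deep and is saved. Lemma 1 gives $\sum_n\mathbb E\,A(S_n)\le3/r^2$, so

$$T_N=\sum_{N/2\le n\le N}A(S_n)\qquad\text{satisfies}\qquad\mathbb E\,T_N\to0.$$

Suppose $S_N$ fails through $s=x_{N+1-k}$. Each of the $k$ sets $S_{N+1-k},\ldots,S_N$ contains $s$ and is contained in $S_N$, so each fails through $s$. At least half of them occur in $T_N$. Lemma 2 therefore gives $T_N\ge r^2k\,w(s)/12$.

For $\eta>0$, the probability that $k\,w(x_{N+1-k})\le\eta$ for some $k\le N$ is at most $\sum_{k\ge1}\Pr(\eta/w(x_1)\ge k)\le\eta K$. By Markov's inequality,

$$\Pr(S_N\text{ fails})\le\eta K+\frac{12\,\mathbb E\,T_N}{r^2\eta}.$$

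With $\eta=\delta/(2K)$, this is below $\delta$ for all large $N$. ∎

## 4 Limits of the Net Argument

The theorems of Kibler and Aha state no sample size, but their proofs quote $N>\epsilon^{-2}\ln(1/\delta)$. Two examples explain why our bounds differ. In both, the origin is the center of $Q$ and $C$ is the upper half of $Q$.

The quoted size is too small even for the proximity algorithm. Fix $\delta$, and let $\epsilon\to0$ with $N\sim\epsilon^{-2}\ln(1/\delta)$. Take $m$ disjoint discs in $Q$ of radius $3\epsilon$, centered at height $2\epsilon$. If a disc receives a negative instance and no positive one, its center is a misclassified core point. The $2m$ counts of positive and negative instances converge to independent Poisson variables, with positive means that do not depend on $m$. Since $m$ is arbitrary, the probability of an $\epsilon$-approximation tends to zero.

Next, correctly classifying a net does not ensure an $\epsilon$-approximation. Fix $\epsilon<1/5$, let $u>0$ be small, and begin the training set with

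$$x_1=(0,-u^2),\quad x_2=(-u,u^2),\quad x_3=(-u,-u^2),\quad x_4=(u,u^2),\quad x_5=(u,-u^2).$$

The nearest predecessors of $x_2,x_3,x_4,x_5$ are $x_1,x_2,x_1,x_4$ respectively, so the growth algorithm saves all five. The core point $(0,1/5)$ is misclassified, because its squared distance to $x_1$ is smaller by $u^2/5$ than its squared distance to $x_2$ or $x_4$.

However, every point $(x,y)$ with $|x|,|y|\ge u$ is classified correctly. In squared distance, it is closer to $x_3$ or $x_5$ than to $x_1$ by at least $u^2$. In each of the pairs $\{x_2,x_3\}$ and $\{x_4,x_5\}$, it is closer to the member with its own label by at least $4u^3$. If the remaining instances all lie in this region, no pass saves anything more and the error persists. Yet those instances may form a $2u$-net.

The example survives moving each of the first five instances by up to $u^4$, since squared distances change by only $O(u^4)$. With $u=1/N$, it thus occurs with probability at least $(\pi u^8)^5(1-4u)^N$, which exceeds $N^{-40}$ for large $N$. The growth algorithm, with one pass or many, therefore needs a sample size that grows at least as a power of $1/\delta$.

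## 5 Conclusions

We have shown that the proximity and growth algorithms learn polygons in the unit square from uniform, noise-free examples, and that the growth algorithm needs only one pass. Each proof compares the area forced by one deep error with an expected area. For the proximity algorithm the forced region comes from a disc, and for the growth algorithm it is a thin triangle.

We have not optimized the exponents in Theorem 2, and Theorem 3 gives no explicit sample size. Our proofs for the growth algorithm are also specific to the plane, since thin cones in higher dimensions have too little volume for the same estimates.
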